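# Bethe and Related Pairwise Free Energies to High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

For attractive binary pairwise models, the global minimum of a pairwise approximate free energy is known to be computable to accuracy $\epsilon$ in time polynomial in $1/\epsilon$ and in the largest edge weight. We give a deterministic algorithm whose dependence on the weights is polylogarithmic. For every model, and all uniform shifts of its fields outside a set of small measure, the dependence on $1/\epsilon$ is polylogarithmic too. With bounded interactions and degrees, the time is then almost linear in the size of the model. The results allow any singleton counting numbers and any nonnegative edge counting numbers. Unless P = NP, neither the exceptional set nor the sign condition can be removed.

## 1 INTRODUCTION

Variational methods estimate the partition function of a graphical model by minimizing an approximate free energy. The best known is the Bethe free energy, whose stationary points are the fixed points of belief propagation (Yedidia et al., 2005). Reweighting its entropy terms by *counting numbers* gives a family of estimates $Z_A$. Convex members of the family can be computed to many digits. The others may have many local minima, and general methods with a global guarantee search a mesh whose size is exponential in the number of digits required.

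We show that for attractive models this cost arises only at exceptional values of the field. In §3 we bound the loss from rounding to a mesh. In §4 we show that, at most fields, the free energy grows quadratically away from its global minimum over the whole domain. In §5 we combine these facts in an algorithm that shrinks a box known to contain the discretized optimum. Hardness results follow in §6.

### 1.1 RELATED WORK

**Context.** Consider an attractive model with $n$ variables, $m$ edges and edge weights at most $W$. Korč et al. (2012) and Weller and Jebara (2013) showed that the discretized Bethe free energy is submodular. Weller and Jebara (2014) derived an approximation scheme with running time $O((nmW/\epsilon)^3)$. Weller (2015) extended it to general counting numbers, and this is the result that we improve.

General methods for continuous submodular minimization are also polynomial in $1/\epsilon$ (Bach, 2019; Axelrod et al., 2020). Koehler (2019) achieved time polynomial in $\log(1/\epsilon)$ for the Bethe approximation, provided that all fields have the same sign in the $\pm1$ parameterization.

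**Contributions.** Our main result is Theorem 8, which allows fields of any sign. Let $N=n+m$, let $C$ be the sum of the absolute counting numbers, and let $L$ be logarithmic in $n$, $1/\epsilon$ and the parameters. The algorithm is always correct, and has the following running times.

| | Every input | All uniform field shifts outside a set of measure $\delta$ |
|---|---|---|
| Any weights and topology | $\mathrm{poly}(N,C,L,1/\epsilon)$ | $\mathrm{poly}(N,C,L,1/\delta)$ |
| Bounded interactions and degrees | $(N^2/\epsilon)^{1+o(1)}L^{O(1)}$ | $(N/\delta)^{1+o(1)}L^{O(1)}$ |

In the setting of the second row, the bound of Weller (2015) is $O(N^6/\epsilon^3)$. The degree restriction can be dropped if the shift is weighted by degree. In the last column we also recover the optimal pseudomarginals to high precision. Unlike the earlier bound, ours depends on $C$, which equals $N$ for the Bethe approximation.

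We borrow several ideas. Monotonicity of minimizers goes back to Topkis (1978). Coarse-to-fine scaling is classical for convex problems (Hochbaum and Shanthikumar, 1990). Using a perturbation to isolate an optimum is central to smoothed analysis (Beier and Vöcking, 2006). Here the problem is continuous and non-convex, and only one scalar is perturbed.

## 2 PRELIMINARIES

A binary pairwise model on a graph $(\mathcal V,\mathcal E)$ with degrees $d_i$ has energy
$$E(x)=-\sum_i\theta_ix_i-\sum_{(i,j)}W_{ij}x_ix_j,\qquad x\in\{0,1\}^n.$$
We call the $\theta_i$ *fields*. All models below are *attractive*, that is, $W_{ij}\ge0$.

### 2.1 COUNTING NUMBERS AND THE FREE ENERGY

Let $S$ be the binary entropy and $D$ the KL divergence. Given singleton pseudomarginals $q_i,q_j$, a pairwise table $\mu_{ij}$ is determined by
$$\xi=\mu_{ij}(1,1)\in[\max(0,q_i+q_j-1),\ \min(q_i,q_j)].$$
Write $I(\mu_{ij})$ for its mutual information. For counting numbers $c_i,\rho_{ij}$, define
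$$\mathcal F(q)=-\sum_i\big(\theta_iq_i+c_iS(q_i)\big)+\sum_{(i,j)}f_{ij}(q_i,q_j),\qquad f_{ij}=\min_\xi\big[-W_{ij}\xi+\rho_{ij}I(\mu_{ij})\big]. \tag{1}$$
Then $-\log Z_A=\mathcal F^*=\min_{[0,1]^n}\mathcal F$. The Bethe approximation has all counting numbers equal to 1.

Except in Theorem 10, we assume $\rho_{ij}\ge0$. An input is *bounded* if $|c_i|\le B$, $0<\rho_{ij}\le B$ and $W_{ij}\le B\rho_{ij}$ for a fixed constant $B$. This restricts neither fields nor degrees.

Put $C=\sum|c_i|+\sum\rho_{ij}$ and $L=\log_2(2nU/\epsilon)$, where $U\ge1$ bounds all parameters in absolute value. The function $\mathcal F$ is Lipschitz in its parameters, and Hölder in $q$ with exponent $1/2$ and constant $2^{O(L)}$. Each $f_{ij}$ is a one-dimensional convex minimum. Hence each term of (1) can be evaluated to accuracy $2^{-O(L)}$ in time $L^{O(1)}$. Parameters may be real, since only $O(L)$ digits of each are read.

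### 2.2 SUBMODULARITY

A function $J$ is *submodular* if $J(y\wedge z)+J(y\vee z)\le J(y)+J(z)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. A *mesh* is a product $\prod_iM_i$ of finite sets of reals. We use two known results.

**(S1)** A submodular function on a mesh can be minimized with a number of evaluations and operations polynomial in $\sum_i|M_i|$. This is minimization over a ring family (Schrijver, 2000).

**(S2)** A sum of singleton terms and submodular edge terms can be minimized by one minimum cut in a graph with $O(\sum_i|M_i|+\sum_{(i,j)}|M_i||M_j|)$ arcs (Schlesinger and Flach, 2006). With $A$ arcs and $O(L)$-bit capacities, this takes deterministic time $A^{1+o(1)}L^{O(1)}$ (van den Brand et al., 2023).

### 2.3 ANGULAR COORDINATES

Let $\varphi(p)=\arcsin\sqrt p$, applied coordinatewise to vectors. If $\Delta=|\varphi(p)-\varphi(p')|$, then
$$\cos\Delta=\sqrt{pp'}+\sqrt{(1-p)(1-p')},\qquad |p-p'|=\sin\Delta\,\sin(\varphi(p)+\varphi(p')).$$
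Together with Jensen's inequality, these give
$$(2\Delta/\pi)^2\le|p-p'|\le\Delta,\qquad D(p\|p')\ge-2\log\cos\Delta\ge\Delta^2. \tag{2}$$

Fix a resolution $K=2^k$ with $k\ge1$, and set
$$h=\frac{\pi}{2K},\quad \eta=K^{-2},\quad \Lambda=\log(1+K^2),\quad \bar p=\frac{p+\eta}{1+2\eta},\quad \ell(p)=\log\frac{\bar p}{1-\bar p}.$$
Then $|\ell(p)|\le\Lambda$, and (2) gives $|\varphi(\bar p)-\varphi(p)|\le h$.

For positive integer weights $\kappa_i$, write $\Gamma=\sum_i\kappa_i$ and $\|z\|=\sum_i\kappa_i|z_i|$. Call $J:[0,1]^n\to\mathbb R$ *$\kappa$-roundable* if, whenever $y^-\le y\le y^+$, some corner $y'\in\prod_i\{y_i^-,y_i^+\}$ satisfies
$$J(y')\le J(y)+\sum_i\kappa_i\big(\varphi(y_i^+)-\varphi(y_i^-)\big)^2.$$
It suffices to check this for one coordinate at a time.

## 3 SECOND DERIVATIVES AND ROUNDING

Consider an edge with $\rho>0$, $w=W/\rho$ and marginals $p,q\in(0,1)$. The function $f/\rho-S(p)-S(q)$ is the convex conjugate of the edge's log-partition function with respect to its two fields. Its Hessian is therefore the inverse covariance matrix of the optimal table $\mu$. If $r$ is the correlation coefficient of $\mu$, then
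$$\frac{\partial^2f}{\partial p^2}=\frac{\rho\,r^2}{(1-r^2)\,p(1-p)},\qquad \frac{\partial^2f}{\partial p\,\partial q}=\frac{-\rho\,r}{(1-r^2)\sqrt{p(1-p)q(1-q)}}. \tag{3}$$

Put $\alpha=\sqrt{\mu_{00}\mu_{11}}$ and $\beta=\sqrt{\mu_{01}\mu_{10}}$. Optimality gives $\alpha/\beta=e^{w/2}$. The covariance is $\alpha^2-\beta^2$, and by Cauchy–Schwarz both variances are at least $(\alpha+\beta)^2$. Hence $0\le r\le\tanh(w/4)$.

If $\rho=0$, then $f=-W\min(p,q)$, which is submodular. With continuity at the boundary, we recover the following fact from Weller (2015).

**Lemma 1.** *$\mathcal F$ is submodular on $[0,1]^n$.*

### 3.1 BOUNDED INPUTS

**Lemma 2.** *If all $\rho_{ij}>0$, then $\mathcal F$ is $\kappa$-roundable whenever*
$$\kappa_i\ge|c_i|+\sum_j\rho_{ij}\sinh^2\frac{W_{ij}}{4\rho_{ij}}.$$

*Proof.* By (3), $\mathcal F+\kappa_iS(q_i)$ is concave in $q_i$. Let $a<q_i<b$, and replace $q_i$ by a random $Y\in\{a,b\}$ with mean $q_i$. The expected increase in $\mathcal F$ is at most $\kappa_i$ times
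$$S(q_i)-\mathbb ES(Y)=\mathbb ED(Y\|q_i)\le\frac{\operatorname{Var}Y}{q_i(1-q_i)}=1-\frac{ab}{q_i}-\frac{(1-a)(1-b)}{1-q_i}.$$
By Cauchy–Schwarz, this is at most $1-\cos^2\Delta\le\Delta^2$, where $\Delta=\varphi(b)-\varphi(a)$. ∎

### 3.2 ARBITRARY EDGE WEIGHTS

The weights in Lemma 2 are exponential in $W_{ij}/\rho_{ij}$. To avoid this, we use the optimal value of the convex inner problem in double-loop methods (Yuille, 2002; Heskes et al., 2003). Fix integers $a_i\ge1+|c_i|+\sum_j\rho_{ij}$ with $\sum_ia_i=O(n+C)$, and define
$$\mathcal G(y)=\min_{q\in[0,1]^n}\Big[\mathcal F(q)+\sum_ia_iD(q_i\|\bar y_i)\Big]. \tag{4}$$
Note that
$$D(q_i\|\bar y_i)=-S(q_i)-q_i\ell(y_i)+\log(1+e^{\ell(y_i)}). \tag{5}$$

Each $f_{ij}-\rho_{ij}S(q_i)-\rho_{ij}S(q_j)$ is convex, so the choice of $a_i$ makes (4) a convex problem. The ellipsoid method solves it to accuracy $2^{-O(L)}$ in time $\mathrm{poly}(N,L,k)$ (Grötschel et al., 1988, Chapter 4).

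**Lemma 3.** *$\mathcal G$ is submodular and is $\kappa$-roundable with $\kappa_i=2ka_i$. Also $\mathcal F^*\le\min\mathcal G\le\mathcal F^*+\Gamma h^2$.*

*Proof.* By (5) and Lemma 1, the bracket in (4) is jointly submodular in $(q,y)$. Minimizing over $q$ preserves submodularity. The bounds on $\min\mathcal G$ follow from $D\ge0$ and $D(p\|\bar p)\le\log(1+2\eta)\le h^2$.

As a function of $\ell(y_i)$, $\mathcal G$ is a concave function plus $a_i\log(1+e^{\ell(y_i)})$. On an interval, a convex function lies below its chord by at most a quarter of the length times the increase in slope. So the better of the endpoints $y_i^\pm$ raises $\mathcal G$ by at most
$$\tfrac14a_i\,(y_i^+-y_i^-)\big(\ell(y_i^+)-\ell(y_i^-)\big). \tag{6}$$

For $0<\alpha<\beta$ and $\lambda=\log(\beta/\alpha)$, we have
$$(\beta-\alpha)\lambda=\lambda\coth(\lambda/4)\,(\sqrt\beta-\sqrt\alpha)^2\le(4+\lambda)(\sqrt\beta-\sqrt\alpha)^2.$$
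Apply this to $(y_i^-+\eta,\ y_i^++\eta)$ and to $(1-y_i^++\eta,\ 1-y_i^-+\eta)$. In both cases $\lambda\le\Lambda$. Removing $\eta$ only increases the two squared differences of roots, whose sum is then $2-2\cos\Delta\le\Delta^2$, where $\Delta=\varphi(y_i^+)-\varphi(y_i^-)$. Thus (6) is at most $a_i(1+\Lambda/4)\Delta^2\le2ka_i\Delta^2$. ∎

## 4 GROWTH AROUND THE GLOBAL MINIMUM

Fix a direction $v$ with all $v_i>0$. Shifting the fields to $\theta+tv$ gives $\mathcal F_t(q)=\mathcal F(q)-t\,v\cdot q$. For each real $t$, choose any minimizer $q^*(t)$, and let $g_t=\mathcal F_t-\min\mathcal F_t$.

For $s<s'$ and any $y$, submodularity gives
$$\begin{aligned}g_{s'}(y\vee q^*(s'))+(s'-s)\,v\cdot(y-q^*(s'))_+&=\mathcal F_s(y\vee q^*(s'))-\mathcal F_s(q^*(s'))\\&\le\mathcal F_s(y)-\mathcal F_s(y\wedge q^*(s'))\ \le\ g_s(y).\end{aligned} \tag{7}$$
Taking $y=q^*(s)$ shows that $q^*(s)\le q^*(s')$, whichever minimizers were chosen.

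Now take $y=q\vee q^*(s)$ in (7), and sum over successively finer partitions of $[t,\infty)$. This yields
$$g_t(q\vee q^*(t))\ge\int_t^\infty v\cdot(q-q^*(s))_+\,ds.$$
A symmetric bound holds for $q\wedge q^*(t)$, and submodularity gives $g_t(q)\ge g_t(q\vee q^*(t))+g_t(q\wedge q^*(t))$. We obtain the following separable lower bound. It is a form of the known link between parametric and separably regularized submodular problems (see Bach, 2019).

**Lemma 4.** *For all $t$ and $q$,*
$$g_t(q)\ge\sum_iv_i\left[\int_t^\infty(q_i-q_i^*(s))_+\,ds+\int_{-\infty}^t(q_i^*(s)-q_i)_+\,ds\right].$$

Thus the free energy can be flat only at fields where the optimum moves quickly. A bounded monotone function can move quickly only on a small set.

**Theorem 5.** *Fix $K$, $\kappa$ and $\delta>0$, and let*
$$\chi_0=\frac{8\Lambda(1+\log n)}{\delta}\sum_i\frac{\kappa_i^2}{v_i}.$$
*For all real $t$ outside a set of Lebesgue measure at most $\delta$, the minimizer of $\mathcal F_t$ is unique, and every $q\in[0,1]^n$ satisfies*
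$$\|\varphi(q)-\varphi(q^*(t))\|\le\sqrt{\chi_0\,g_t(q)}+2\Gamma h.$$

*Proof.* The monotone function $s\mapsto\ell(q_i^*(s))$ has a Stieltjes measure $\nu_i$ of mass $2\Lambda$. Let $\psi_i(t)>0$ be the supremum of $\nu_i(A)/|A|$ over bounded open intervals $A$ containing $t$. Then, for $s\ne t$,
$$|\ell(q_i^*(s))-\ell(q_i^*(t))|\le\psi_i(t)|s-t|. \tag{8}$$
The Hardy–Littlewood maximal inequality on the line gives $|\{\psi_i>\lambda\}|\le4\Lambda/\lambda$. Indeed, any finite family of intervals has a subfamily with the same union that covers no point more than twice.

Put $\lambda_0=8\Lambda/\delta$. Discard the $t$ at which some $\psi_i$ exceeds $n\lambda_0$, a set of measure at most $\delta/2$. Integrating the tail bound gives
$$\int_{\mathbb R}\big(\min(\psi_i,n\lambda_0)-\lambda_0\big)_+\,dt\le4\Lambda\log n.$$
Apply Markov's inequality to the sum of these integrands with weights $\kappa_i^2/v_i$. After discarding a further set of measure at most $\delta/2$, we have
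$$\sum_i\kappa_i^2\psi_i(t)/v_i\le\chi_0. \tag{9}$$

Fix a remaining $t$, and write $q^*=q^*(t)$. By (8), $q^*(\cdot)$ is continuous at $t$, so monotonicity implies uniqueness. If $q_i>q_i^*$, then Fubini's theorem and (8) give
$$\begin{aligned}\int_t^\infty(q_i-q_i^*(s))_+\,ds&=\int_{q_i^*}^{q_i}\big|\{s>t:q_i^*(s)<p\}\big|\,dp\\&\ge\int_{q_i^*}^{q_i}\frac{\ell(p)-\ell(q_i^*)}{\psi_i(t)}\,dp=\frac{1+2\eta}{\psi_i(t)}\,D(\bar q_i\|\bar q_i^*).\end{aligned}$$
The case $q_i<q_i^*$ is symmetric. By Lemma 4 and (2),
$$g_t(q)\ge\sum_i\frac{v_i}{\psi_i(t)}\big(\varphi(\bar q_i)-\varphi(\bar q_i^*)\big)^2.$$
Cauchy–Schwarz and (9) now give $\|\varphi(\bar q)-\varphi(\bar q^*)\|^2\le\chi_0g_t(q)$. Removing the bars changes the norm by at most $2\Gamma h$. ∎

## 5 OPTIMIZING THE FREE ENERGY TO HIGH PRECISION

We work on the grid $\Omega=\{0,\dots,K\}^n$, where $K$ may be exponentially large. Let $\Phi:\Omega\to\mathbb Q$ be submodular, with the following property.

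**(R)** Whenever $z^-\le z\le z^+$ in $\Omega$, some corner $z'\in\prod_i\{z_i^-,z_i^+\}$ has
$$\Phi(z')\le\Phi(z)+\sum_i\kappa_i(z_i^+-z_i^-)^2.$$

Fix a minimizer $z^*$, and let $\chi$ be any number such that
$$\|z-z^*\|^2\le\chi\,\big(\Phi(z)-\Phi(z^*)+\Gamma\big)\quad\text{for all }z\in\Omega. \tag{10}$$
The algorithm does not need to know $\chi$. Put $R=\lceil\log_2(\Gamma K)\rceil+1$, and define the tilted function $\Phi_\sigma(z)=\Phi(z)-\sigma\,\kappa\cdot z$.

### 5.1 GRADED MESHES

For a scale $\tau\ge1$, let $T=6(R+1)\tau$ and define offsets
$$o_0=0,\qquad o_{j+1}=o_j+\max\big\{1,\ \lfloor\min(\sqrt{\tau o_j},\ \tau o_j/T)\rfloor\big\}.$$
For $y\le u$ in $\Omega$, let $\mathcal M_\tau(y,u)=\prod_iM_i$, where $M_i=\{\min(y_i+o_j,u_i):j\ge0\}$. This mesh is fine near $y$ and coarse far from it.

**Lemma 6.** *For every grid point $z\in[y,u]$ and every $0\le\sigma\le T$,*
$$\min_{\mathcal M_\tau(y,u)}\Phi_\sigma\le\Phi_\sigma(z)+2\tau\|z-y\|.$$
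*Moreover, $\sum_i\kappa_i|M_i|^2=O(R^4\Gamma+\|u-y\|/\tau)$.*

*Proof.* If $z_i\in M_i$, set $z_i^\pm=z_i$. Otherwise let $z_i^\pm$ be its two neighbors in $M_i$. In that case their distance $e_i=z_i^+-z_i^-$ is at least 2, so the definition of the offsets gives
$$e_i^2\le\tau(z_i-y_i),\qquad Te_i\le\tau(z_i-y_i).$$
The corner supplied by (R) raises $\Phi_\sigma$ by at most $\sum_i\kappa_i(e_i^2+\sigma e_i)\le2\tau\|z-y\|$.

For the size, each step from $o_j\ge1$ is of one of two kinds. Either it multiplies the offset by at least $1+1/(12(R+1))$, or $o_j\ge\tau$ and it adds at least $\sqrt{\tau o_j}/2$. A step of the second kind raises $\sqrt{o_j/\tau}$ by at least $1/5$. Hence $|M_i|=O(R^2+\sqrt{(u_i-y_i)/\tau})$. ∎

### 5.2 SHRINKING THE SEARCH SPACE

To find a new upper corner for the search box, we climb from its lower corner under a decreasing sequence of tilts. Once the climb stops, no minimizer can exceed the point reached in any coordinate.

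**Algorithm 1** Graded mesh method.

**Input:** $\Phi$, $\kappa$, $K$. **Output:** a grid point $\hat z$.

1. Set $l=(0,\dots,0)$ and $u=(K,\dots,K)$.
2. For $\tau=K,K/2,\dots,1$:
   - (a) Set $y^0=l$. For $r=0,\dots,R$, let $y^{r+1}$ minimize $\Phi_{\sigma_r}$ on $\mathcal M_\tau(y^r,u)$, where $\sigma_r=6\tau(R+1-r)$. Set $u'=y^{R+1}$.
   - (b) Compute $l'$ by the mirror image of (a) under $z_i\mapsto K-z_i$, descending from $u$.
   - (c) Replace $(l,u)$ by $(l',u')$.
3. Return $\hat z=u$.

**Theorem 7.** *Algorithm 1 solves $O(R^2)$ mesh problems and returns $\hat z$ with*
$$\Phi(\hat z)\le\Phi(z^*)+6(R+1)\Gamma K.$$
*Every mesh that it uses satisfies*
$$\sum_i\kappa_i|M_i|^2=O\big(R^4\Gamma+\min\{R\chi,\ \Gamma K\}\big).$$

*Proof.* Consider a stage that starts with $z^*\in[l,u]$, and let $w=\|u-l\|\le\Gamma K$. By Lemma 6, every grid point $z\in[y^r,u]$ satisfies
$$\Phi_{\sigma_r}(y^{r+1})\le\Phi_{\sigma_r}(z)+2\tau\|z-y^r\|. \tag{11}$$

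*The climb stops.* Let $s_r=\|y^{r+1}-y^r\|$ and $r<R$. We have $\Phi_{\sigma_{r+1}}(y^{r+2})\le\Phi_{\sigma_{r+1}}(y^{r+1})$ and $y^{r+2}\ge y^{r+1}$. Therefore
$$\Phi_{\sigma_r}(y^{r+2})\le\Phi_{\sigma_r}(y^{r+1})-6\tau s_{r+1}.$$
Comparing with (11) at $z=y^{r+2}$ gives $6s_{r+1}\le2(s_r+s_{r+1})$, so $s_{r+1}\le s_r/2$. Thus $s_R\le2^{-R}\Gamma K<1$. Since $s_R$ is an integer, $y^R=y^{R+1}=u'$.

*The new box contains $z^*$.* At $r=R$, (11) becomes
$$\Phi(z)\ge\Phi(u')+4\tau\|z-u'\|\quad\text{for }z\in[u',u].$$
Submodularity and the optimality of $z^*$ give $\Phi(z^*\vee u')\le\Phi(u')$. Hence $z^*\vee u'=u'$, that is, $z^*\le u'$. Symmetrically, $l'\le z^*$.

*The new corners have low values.* Since $\sigma_r\le T$ and $y^{r+1}\ge y^r$, no step of the climb increases $\Phi_T$. Using (11) at $r=0$, we get $\Phi_T(u')\le\Phi_T(z^*)+2\tau\|z^*-l\|$. Hence
$$\Phi(u')-\Phi(z^*)\le T\|u'-z^*\|+2\tau\|z^*-l\|\le Tw. \tag{12}$$
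The same bound holds for $l'$. At $\tau=1$, (12) is the claimed accuracy.

*The box shrinks.* By (10) and (12), the new width $w'$ satisfies $w'^2\le4\chi(Tw+\Gamma)$. Put $X=\max\{\Gamma,112(R+1)\chi\}$. If $w\le X\tau$, then
$$w'^2\le28(R+1)\chi X\tau^2\le(X\tau/2)^2.$$
Initially $w=\Gamma K\le X\tau$. So $w/\tau\le\min\{X,\Gamma K\}$ at every stage, and Lemma 6 gives the size bound. ∎

### 5.3 MAIN RESULT

We apply Algorithm 1 to $\mathcal F$ for bounded inputs, and to $\mathcal G$ otherwise. Lemmas 2 and 3 supply (R), while Theorem 5 supplies (10).

**Theorem 8.** *There is a deterministic algorithm that takes an attractive model, counting numbers with $\rho_{ij}\ge0$, and $\epsilon\in(0,1)$. It returns $\hat q$ with $\mathcal F(\hat q)\le\mathcal F^*+\epsilon$, and an estimate in $[\log Z_A-\epsilon,\log Z_A]$.*

*(i) Its time is $\mathrm{poly}(N,C,L,1/\epsilon)$ on every input, and $(N^2/\epsilon)^{1+o(1)}L^{O(1)}$ on every bounded input.*

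*(ii) Fix a model, its counting numbers, a direction $v$ with all $v_i\ge1$, and $\delta\in(0,1)$. There is a set $\mathcal T\subset\mathbb R$ of measure at most $\delta$ such that, for every $t\notin\mathcal T$ and every $\epsilon$, the following hold with fields $\theta+tv$.*

- *The time is $\mathrm{poly}(N,C,L,1/\delta)$.*
- *If the input is bounded, the time is*
$$\Big(N+\frac1\delta\sum_i\frac{(1+d_i)^2}{v_i}\Big)^{1+o(1)}L^{O(1)}.$$
- *The minimizer $q^*$ is unique, and $\sum_i|\hat q_i-q_i^*|\le\sqrt{\epsilon/\delta}\ \mathrm{poly}(N,C,L)$.*

*Proof in Appendix.*

For bounded inputs, the time in (ii) is $(N/\delta)^{1+o(1)}L^{O(1)}$ if degrees are bounded and $v_i=1$. The same bound holds on any graph if $v_i=1+d_i$. The algorithm is not told $v$, $t$ or $\delta$, and its answer refers to the model that it is given.

## 6 UNDERSTANDING THE RESTRICTIONS

Theorem 8 does not give polylogarithmic dependence on $1/\epsilon$ at every field. For general counting numbers, no algorithm does unless P = NP.

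**Theorem 9.** *Given an attractive model with $\rho_{ij}\ge0$ and all parameters rational in $[-1,1]$, and an integer $b$ in unary, it is NP-hard to compute $\log Z_A$ to within $2^{-b}$. Proof in Appendix.*

A uniform shift by $t$ changes $\log Z_A$ by at most $n|t|$. By choosing an exponentially small shift at random, we see that the dependence on $1/\delta$ in Theorem 8 cannot be made polylogarithmic unless NP $\subseteq$ BPP.

The scheme of Weller (2015) is stated for all counting numbers. However, when $\rho_{ij}<0$, the stationary value of $\xi$ used there maximizes the bracket in (1). With $Z_A$ defined by minimization, a sign condition is needed.

**Theorem 10.** *For attractive models with $W_{ij}\in\{0,1\}$, $\rho_{ij}\in\{-1,1\}$ and integers $\theta_i,c_i$ of magnitude $O(n)$, it is NP-hard to compute $\log Z_A$ to within $0.09$. Proof in Appendix.*

## 7 CONCLUSION

For attractive models, non-convex pairwise free energies can be minimized globally at a cost polynomial in the number of digits, except on a small set of fields. With bounded interactions, $O(L^2)$ graph cuts suffice. The hard instances of Theorem 9 use very unequal counting numbers, so they do not show that the exceptional set is needed for the Bethe approximation itself. We also leave open whether almost linear time is possible for unbounded interactions.

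## APPENDIX

### A PROOF OF THEOREM 8

**Parameters.** For a bounded input, let $J=\mathcal F$. Take $\kappa_i$ to be an integer constant times $1+d_i$, large enough for Lemma 2, so that $\Gamma=O(N)$. Otherwise let $J=\mathcal G$, with $\kappa$ as in Lemma 3.

Choose the least power of two $K\ge2$ with $K\ge100R\Gamma/\epsilon$. Since $R$ and $\Gamma$ grow at most logarithmically in $K$, we have $K\le(N+C)L^{O(1)}/\epsilon$. In particular $k,R,\Lambda=O(L)$. None of these choices depends on the fields.

**Discretization.** Let $y(z)_i=\sin^2(hz_i)$, so that $\varphi(y(z))=hz$, and put $\Phi^0(z)=J(y(z))/(2h^2)$. We construct a rational, exactly submodular $\Phi$ with $|\Phi-\Phi^0|\le1/4$.

Let $\zeta=1/(20n^2K^2)$. Evaluate $\Phi^0(z)$ by a fixed deterministic routine that returns a multiple of $\zeta$ with error at most $\zeta$. Then subtract $4\zeta\sum_{i<j}z_iz_j$. For two incomparable points, this term adds at least $4\zeta$ of slack to the submodular inequality, which covers the four evaluation errors. For comparable points the inequality is an identity.

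For bounded inputs, do this term by term, subtracting $4\zeta z_iz_j$ on each edge only. Then $\Phi$ has the form required by (S2). In both cases the total change is at most $5\zeta n^2K^2=1/4$.

The function $\Phi^0$ satisfies (R) with weights $\kappa_i/2$. If $z^-\ne z^+$, the unused half of the allowance is at least $1/2$. Hence $\Phi$ satisfies (R).

**Accuracy.** By roundability and Lemma 3, some grid point has $J(y(z))\le\mathcal F^*+2\Gamma h^2$. Therefore every $z\in\Omega$ satisfies
$$0\le J(y(z))-\mathcal F^*\le2h^2\big(\Phi(z)-\Phi(z^*)+2\Gamma\big). \tag{13}$$
At $z=\hat z$, Theorem 7 bounds the right side by $50R\Gamma/K\le\epsilon/2$.

If $J=\mathcal F$, return a rational approximation to $y(\hat z)$. If $J=\mathcal G$, return an approximate minimizer in (4) at $y(\hat z)$, and use $D\ge0$. With $O(L)$ digits, either choice gives $\mathcal F(\hat q)\le\mathcal F^*+3\epsilon/4$. Approximating $-\mathcal F(\hat q)$ from below to within $\epsilon/4$ gives the estimate.

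**Time on every input.** Let $V$ bound $\sum_i\kappa_i|M_i|^2$ over all meshes used. By (S1), the total time is $\mathrm{poly}(N,L,V)$. For bounded inputs,
$$\sum_i|M_i|+\sum_{(i,j)}|M_i||M_j|\le\sum_i(1+d_i)|M_i|^2\le V,$$
so (S2) gives time $V^{1+o(1)}L^{O(1)}$. Theorem 7 allows $V=O(R^4\Gamma+\Gamma K)$, which proves (i).

**Time outside the exceptional set.** For each $k\ge1$, apply Theorem 5 with $K=2^k$, the corresponding $\kappa$, and $\delta/(2k^2)$ in place of $\delta$. Let $\mathcal T$ be the union of the exceptional sets. It has measure less than $\delta$ and does not depend on $\epsilon$.

Fix $t\notin\mathcal T$, and let $\mathcal F$, $J$ and $q^*$ refer to the shifted model. We claim that for all $y$,
$$\|\varphi(y)-\varphi(q^*)\|\le\big(\sqrt{\chi_0}+\sqrt{2k\Gamma}\big)\sqrt{J(y)-\mathcal F^*}+3\Gamma h. \tag{14}$$
For $J=\mathcal F$, this follows from Theorem 5. For $J=\mathcal G$, let $q$ attain the minimum in (4). Both $\mathcal F(q)-\mathcal F^*$ and $\sum_ia_iD(q_i\|\bar y_i)$ are at most $J(y)-\mathcal F^*$. Since $\sum_i\kappa_i^2/a_i=2k\Gamma$, (2) and Cauchy–Schwarz give
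$$\|\varphi(\bar y)-\varphi(q)\|^2\le2k\Gamma\,(J(y)-\mathcal F^*).$$
Combining this with Theorem 5 at $q$ and with $\|\varphi(y)-\varphi(\bar y)\|\le\Gamma h$ proves (14).

Apply (14) at $y(z)$ and at $y(z^*)$, use (13), and divide by $h$. The triangle inequality gives (10) with $\chi=O(\chi_0+k\Gamma)$. By Theorem 7 we may take
$$V=\Big(\Gamma+\frac1\delta\sum_i\frac{\kappa_i^2}{v_i}\Big)L^{O(1)},$$
which gives both time bounds in (ii). Finally, (2) and Theorem 5 give $\sum_i|\hat q_i-q_i^*|\le\sqrt{\chi_0\epsilon}+2\Gamma h$, and $2\Gamma h\le\epsilon$. ∎

### B PROOF OF THEOREM 9

We reduce from PARTITION, which asks whether positive integers $s_1,\dots,s_r$ have a signed sum equal to zero. Encoding this problem by two almost identical binary counters is an idea of Disser and Skutella (2015). Below, "poly" refers to the length of the instance.

Put $H=1+\sum_js_j$, $A_j=2^{r-j}H$ and $A'_j=A_j+s_j$. In each sequence, every term exceeds the sum of the later terms. Let $\Sigma$ and $\Sigma'$ be the sets of signed sums of the two sequences. A solution of the instance gives a common element. Conversely, reducing a common element modulo $H$ gives a solution.

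**A problem on a polyhedron.** For the sequence $A$, introduce real variables subject to, for $1\le j\le r$,
$$\beta_j\le p_j\le\alpha_j,\qquad\beta_j\le n_j\le\alpha_j,\qquad p_{j+1}=\alpha_j-A_j,\qquad n_{j+1}=\beta_j.$$
Require $n_1=0$, and let $p_{r+1}$ and $n_{r+1}$ be the same variable.

Write $u_j=p_j-n_j$ and $\gamma_j=\alpha_j-\beta_j$. Then $\gamma_j\ge|u_j|$, $u_{j+1}=\gamma_j-A_j$ and $u_{r+1}=0$. In particular $|p_1|\le\sum_jA_j<2^rH$. Telescoping gives
$$Q:=\sum_j(2A_j\gamma_j-A_j^2)-p_1^2=\sum_j(\gamma_j^2-u_j^2)\ge\sum_je_j^2,\qquad e_j=\gamma_j-|u_j|.$$
Since $u_j=\pm(A_j+u_{j+1}-e_j)$, the distance from $p_1$ to $\Sigma$ is at most $\sum_je_j$. Hence $Q\ge\operatorname{dist}(p_1,\Sigma)^2/r$.

Conversely, suppose $p_1\in\Sigma$, and take $\alpha_j=\max(p_j,n_j)$ and $\beta_j=\min(p_j,n_j)$. By induction, $u_j$ is a signed sum of $A_j,\dots,A_r$. This choice is therefore feasible, with $Q=0$ and all variables at most $2^{r+1}H$ in magnitude.

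Build a second copy for $A'$, sharing $p_1$ and $n_1$. The minimum of $Q+Q'$ is 0 if the instance has a solution. Otherwise $\Sigma$ and $\Sigma'$ are disjoint sets of integers, and the minimum is at least $1/(2r)$.

**Encoding by pseudomarginals.** Represent each variable $z$ of index $j$ by $q=\frac12+\omega2^{1-j}z$. Here $\omega$ is a sufficiently small rational constant divided by $r4^rH^2$. Within the unit cube, the constraints define a rational polytope $\mathcal P$ containing the solutions above. It is always nonempty: take $\alpha_j=A_j$ and $\alpha'_j=A'_j$, with all other variables zero.

Each constraint has one of three forms. For each form there is a free energy term that, after adding a constant, vanishes when the constraint holds and is at least the squared violation.

1. For $q_i\le q_j$, use $q_i-\min(q_i,q_j)$. This is a field and an edge with $W=1$, $\rho=0$.
2. For $q_i=\frac12$, use $\log2-S(q_i)$ and Pinsker's inequality.
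3. For $q_j=a+q_i/2$ with $a\in[\frac18,\frac14]$, let $P$ be the transition kernel with $P(1|0)=a$ and $P(1|1)=a+\frac12$. Use the minimum over $\xi$ of
$$I(\mu_{ij})-S(q_j)-\mathbb E_{\mu_{ij}}\log P(X_j|X_i).$$
This expression is the KL divergence of $\mu_{ij}$ from the table with first marginal $q_i$ and kernel $P$, so Pinsker's inequality applies again. The edge has $\rho=1$ and $W>0$.

No edge is used twice, so the sum $\Pi$ of these terms has the form (1), up to a constant.

The only nonlinear term of $Q+Q'$ is $-2p_1^2$. Replace it by $\omega^{-2}\big(S(\frac12+\omega p_1)-\log2\big)$, and call the result $\hat Q$. On $\mathcal P$ the change is $O(\omega^2p_1^4)$, which is at most $1/(100r)$ by the choice of $\omega$.

On the cube, $\hat Q$ has magnitude and Hölder constant at most $2^{\mathrm{poly}}$. So a minimizer of $\hat Q+\lambda\Pi$ violates each constraint by at most $2^{\mathrm{poly}}/\sqrt\lambda$. Hoffman's bound states that the distance to a nonempty rational polyhedron is at most $2^{\mathrm{poly}}$ times the largest violation (see Schrijver, 1986, Chapter 10). Hence, for a sufficiently large $\lambda=2^{\mathrm{poly}}$, the minimum of $\hat Q+\lambda\Pi$ on the cube is within $1/(100r)$ of $\min_{\mathcal P}\hat Q$.

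Up to a known constant, $\hat Q+\lambda\Pi$ is the free energy of an attractive model with $\rho_{ij}\ge0$. Round its potentials to rationals, changing it by at most $1/(100r)$. The two cases remain separated by more than $1/(4r)$. Dividing all potentials and counting numbers by a common positive number divides $\mathcal F$ by that number. We can therefore bring all parameters into $[-1,1]$ and keep a gap of $2^{-\mathrm{poly}}$. ∎

### C PROOF OF THEOREM 10

We reduce from MAX-CUT on a graph $G$. Each vertex $u$ becomes a variable with $c_u=-2\deg_G(u)$. For each ordered adjacent pair $(u,v)$, add variables $i,j$ with $c_i=c_j=0$ and energy
$$x_i(1-x_u)+x_v(1-x_j).$$
The edges $(u,i)$ and $(v,j)$ have $W=1$, and we give them $\rho=1$. Add the edge $(i,j)$ with $W=0$ and $\rho=-1$.

This gadget contributes at least
$$(q_i-q_u)_++(q_v-q_j)_+-I(\mu_{ij})$$
to the free energy, with equality if $q_u,q_v\in\{0,1\}$. Rounding $q_u$ to the nearer integer raises the sum of these lower bounds by at most $2\deg_G(u)\min(q_u,1-q_u)$. It also removes the term $2\deg_G(u)S(q_u)$, which is at least as large. So some global minimizer has all $q_u$ integral.

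For such a point, put $a=1-q_u+q_v$ and $p=\min(q_i,1-q_j)$. Since $I(\mu_{ij})\le S(p)$, the gadget contributes at least $ap-S(p)$, with equality when $X_j=1-X_i$. Its minimum is therefore $-\log(1+e^{-a})$.

The two gadgets of an uncut edge both have $a=1$. Those of a cut edge have $a=0$ and $a=2$. Thus
$$\log Z_A=2|E(G)|\log(1+e^{-1})+\operatorname{maxcut}(G)\,\log\frac{2(1+e^{-2})}{(1+e^{-1})^2}.$$
The last logarithm exceeds $0.19$, so accuracy $0.09$ determines the maximum cut. ∎
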